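\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\vep}{\varepsilon}
\newcommand{\skal}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[A $1/d$ expansion for Potts and block spin Potts models]{A $1/d$ expansion for the phase
transition in Potts and block spin Potts models on $\Z^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

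\begin{document}
\subjclass{Primary 82B20, Secondary 82B26, 60K35}
\keywords{block spin Potts model, first order phase transition, $1/d$ expansion, Borel-type bounds,
mean-field bound}

\begin{abstract}
We study a nearest neighbor model on $\Z^d$ with $q\ge3$ colors whose mean-field approximation is
the block spin Potts model. The usual Potts model is the case of one spin per site. We assume that
the mean-field equilibria at the transition are non-degenerate. This holds for the usual Potts model
and, for any block sizes, for almost every positive definite ferromagnetic interaction matrix. We
prove that the critical inverse temperature has an asymptotic expansion to all orders in $1/d$, with
a Borel-type bound on the remainder. The expansion thus determines the transition point up to an
error that is exponentially small in $d$. For $q=3,4$ the first correction is always positive. For
every $q\ge5$ there are block structures for which it is negative, so that in high dimensions the
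lattice model orders at a strictly higher temperature than its mean-field approximation. The
expansion is derived from a general result on non-degenerate first order transitions.
\end{abstract}

\maketitle

\section{Introduction}
The usual reason to study a mean-field model is that it should give the leading term in an
approximation of a lattice model. Models with several blocks of spins were introduced in this spirit
for meta-magnets, see \cite{KC75}. Their version with $q\ge3$ colors is the block spin Potts model of
Kn\"opfel, L\"owe and Sambale \cite{KLS20}. These authors prove a large deviation principle and show
that for blocks of equal size there is a phase transition when the total interaction of a spin
reaches the Curie--Weiss--Potts value
\[
\zeta_q:=2\,\frac{q-1}{q-2}\log(q-1).
\]
Fluctuations at high temperature are treated in \cite{JLS22}.

For the Potts model on $\Z^d$ the leading term has been justified. Kesten and Schonmann \cite{KS89}
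proved that the critical coupling, multiplied by $2d$, converges to $\zeta_q$. Biskup and Chayes
\cite{BC03} used the infrared bound to show, for a large class of models, that a discontinuous
mean-field transition forces a discontinuous transition nearby when $d$ is large (see also
\cite{BCC06}). This leaves the question of how to get from the mean-field prediction to the actual
transition point.

In physics the answer is an expansion in $1/d$, see e.\,g.\ \cite{FG64,GY91}. Such expansions have
been established to all orders for self-avoiding walks and for percolation \cite{HS95,HS05}, and
Graham \cite{Gra10} obtained Borel-type error bounds for self-avoiding walks. These proofs use the
lace expansion, which detects the critical point by the divergence of the susceptibility. At a first
order transition there is no such divergence. One has to compare the free energies of two phases,
each of which is a Gibbs state on one side of the transition only. We are not aware of an earlier
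rigorous $1/d$ expansion to all orders for a transition of this kind.

The purpose of this paper is to give one. For the usual Potts model on $\Z^d$ with $q\ge3$ colors and
coupling $\beta/(2d)$, our main result says that there are numbers $b_n$ and a constant $C$, depending
only on $q$, such that
\[
\Big|\beta_c(d)-\sum_{n<M}\frac{b_n}{(2d)^n}\Big|\le\Big(\frac{CM}{d}\Big)^M
\quad\text{for all }M\ge1,\ d\ge2,
\qquad b_0=\zeta_q,\quad b_1=\frac{\zeta_q^2}{2(q-1)} .
\]
With $M$ proportional to $d$ the error is $e^{-cd}$. We prove such an expansion for a lattice version
of the block spin Potts model with arbitrary block sizes, provided that the mean-field equilibria at
the transition are non-degenerate. We show that this is so for almost every positive definite
ferromagnetic interaction matrix.

Unequal blocks lead to a new effect. For Ising and $O(n)$ ferromagnets the mean-field transition
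temperature is an upper bound for the true one \cite{Gri67,Sim80}. In our setting, and for large $d$,
this remains true for three and four colors. For every $q\ge5$ it fails for suitable block
structures.

As in \cite{BC03}, our starting point is Gaussian domination \cite{FSS76}. We need neither contour
expansions nor a construction of metastable states. Instead we connect each phase to a product
measure by Plefka's interpolation \cite{Ple82}. By convexity, a system that has left the phase along
this path cannot return to it. As long as it has not left, the Gibbs property gives a hierarchy of
equations for the moments of the local fields. This hierarchy turns out to be a contraction on a
space of diagrams, which yields the expansion together with its error bound.

The model is defined in Section 2. In Section 3 we describe the mean-field equilibria for arbitrary
block sizes. Section 4 contains the expansion of the pressure and of first order transition points
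for general spins with finitely many values. In Section 5 we return to the Potts case, prove the main
result (Theorem \ref{thm:main}) and discuss the sign of the first correction (Theorem
\ref{thm:sign}).

\section{The model}
Fix an integer $q\ge3$ and a partition of $S=\{1,\ldots,N\}$ into non-empty blocks $S_1,\ldots,S_s$.
Put $\gamma_k:=|S_k|/N$ and $\Gamma:=\diag(\gamma_k)$. We call $A\in M(s\times s)$ \emph{admissible}
if it is symmetric, positive definite and has positive entries. We fix such a matrix and write
$\skal{B,B'}_A:=\tr(B^tAB')$ for $B,B'\in M(s\times q)$.

Let $\T=(\Z/L\Z)^d$ with $L\ge4$ even. Every site $x\in\T$ carries $N$ spins
$\omega_{x,a}\in\{1,\ldots,q\}$, $a\in S$. Let $B_x\in M(s\times q)$ be the matrix whose entry $(k,c)$
is the number of $a\in S_k$ with $\omega_{x,a}=c$. The Gibbs measure $\PP_\beta$ is proportional to
$e^{-\beta H}$, where
\[
H(\omega):=-\frac1{2dN}\sum_{\{x,y\}}\skal{B_x,B_y}_A
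\]
and the sum runs over the edges of $\T$. This is a ferromagnetic Potts model: two spins at neighboring
sites, in blocks $k$ and $l$, have coupling $\beta A_{kl}/(2dN)$. For $N=s=A=1$ it is the usual Potts
model. We always let $L\to\infty$ first, and $N$ is fixed.

Let $D$ be the transition matrix of simple random walk, on $\T$ or on $\Z^d$. Put
$\sigma_x:=N^{-1/2}\sqrt A\,B_x$, an element of $V:=M(s\times q)$ with the Frobenius scalar product.
Then
\begin{equation}\label{eq:H}
-H=\frac12\sum_{x\in\T}\sigma_x\cdot(D\sigma)_x .
\end{equation}
A bar denotes the average over $\T$, as in $\bar\sigma$.

We recall some standard facts on the random-cluster representation \cite{ACCN88,Gri06}. Given
$\omega$, an edge with coupling $j$ between two spins of equal color is declared open with
probability $1-e^{-j}$, independently. The resulting measure lies between the free and the wired
random-cluster measure on every box. For $d\ge2$ there is a critical point $\beta_c(d)\in(0,\infty)$.
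Let $\theta(\beta)$ be the spontaneous magnetization, i.\,e.\ the maximum over $a$ of the wired
probability that $(0,a)$ is in an infinite cluster. It is non-decreasing in $\beta$. For
$\beta<\beta_c(d)$ we have $\theta(\beta)=0$ and a unique Gibbs state. For $\beta>\beta_c(d)$ even the
free measure has an infinite cluster almost surely. Since covariances of colors are bounded by
connection probabilities,
\begin{equation}\label{eq:theta}
\limsup_{L\to\infty}\E_\beta|\bar\sigma-\E_\beta\bar\sigma|^2\le C\,\theta(\beta).
\end{equation}
Here and below, positive constants $C,c$ may change from line to line. They never depend on $d$, $L$
or the order $M$ of an expansion.

If $D$ in \eqref{eq:H} is replaced by the average over all sites, we obtain the block spin Potts
model. As in \cite{KLS20}, its equilibria are the maximizers of
\[
G_\beta(\mu):=\frac\beta2\skal{\mu,\mu}_A-\sum_{k,c}\mu_{kc}\log\mu_{kc}
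\]
among the non-negative matrices $\mu$ with row sums $\gamma_k$. We denote by $Q$ the uniform matrix,
$Q_{kc}=\gamma_k/q$. The mean-field transition point is
\[
\beta_0:=\sup\{\beta:\ Q\text{ maximizes }G_\beta\}.
\]

We will also use the dual description. Let $\rho$ be the law of $\sigma_x$ for independent uniform
colors, and put
\begin{equation}\label{eq:Phi}
\Lambda(h):=\log\int e^{h\cdot\sigma}\rho(d\sigma),\qquad
\Phi_\beta(m):=\Lambda(\beta m)-\frac\beta2|m|^2 .
\end{equation}
Let $\Lambda^*$ be the Legendre transform of $\Lambda$. For $m=\sqrt{NA}\,\mu$, the function
$\frac\beta2|m|^2-\Lambda^*(m)$ equals $NG_\beta(\mu)$ up to an additive constant. It has the same
maximizers as $\Phi_\beta$, because both arise from $\beta m\cdot m'-\frac\beta2|m|^2-\Lambda^*(m')$
by maximizing over one variable. A maximizer $m$ solves $m=\nabla\Lambda(\beta m)$. We call it
\emph{non-degenerate} if
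\[
K:=\beta\,\nabla^2\Lambda(\beta m)
\]
has operator norm less than $1$, i.\,e.\ if the Hessian of $\Phi_\beta$ is negative definite. Let
$\nu_k:=\mu_{k\cdot}/\gamma_k$ be the color distribution in block $k$ and
$C_k:=\diag(\nu_k)-\nu_k\nu_k^t$. Then
\begin{equation}\label{eq:K}
K=\beta\sqrt A\,\diag(\gamma_kC_k)\sqrt A,
\end{equation}
where $\sqrt A$ acts on the block index and $C_k$ on row $k$. Our only assumption will be
\begin{equation}\tag{ND}
\text{all maximizers of }G_{\beta_0}\text{ are non-degenerate.}
\end{equation}

\section{Equilibria for arbitrary block sizes}
For $u\in[0,1]^s$ let $\mu(u)$ be the matrix with
\[
\nu_k=\Big(\frac{1+(q-1)u_k}q,\frac{1-u_k}q,\ldots,\frac{1-u_k}q\Big).
\]
Let $f(x):=(e^x-1)/(e^x+q-1)$, with inverse $h(u)=\log\frac{1+(q-1)u}{1-u}$. A direct computation
gives
\begin{equation}\label{eq:Gu}
G_\beta(\mu(u))-G_\beta(Q)=\frac{q-1}q\Big(\frac\beta2\,u^t\Gamma A\Gamma u-\mathcal H(u)\Big),
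\qquad \mathcal H(u):=\sum_k\gamma_k\int_0^{u_k}h .
\end{equation}
The critical equations are
\begin{equation}\label{eq:crit}
u_k=f\big(\beta(A\Gamma u)_k\big),\qquad k=1,\ldots,s.
\end{equation}
The matrices $C_k=C(u_k)$ have common eigenvectors. The eigenvalues of $C(u)$ are $0$, $(1-u)/q$ with
multiplicity $q-2$, and $(1-u)(1+(q-1)u)/q=1/h'(u)$. We write $\lambda_A$ for the Perron eigenvalue of
$A\Gamma$.

The first two steps of the next proof follow \cite[Section 4]{KLS20}.

\begin{lemma}\label{lem:one}
Up to a permutation of the colors, every maximizer $\mu\ne Q$ of $G_\beta$ equals $\mu(u)$ for some
$u\in(0,1)^s$. Moreover, the Perron eigenvalue of $\beta\diag(\mu_{kq})A$ is less than $1$.
\end{lemma}

\begin{proof}
All entries of $\mu$ are positive, since $-x\log x$ has infinite slope at $0$. By the rearrangement
inequality all rows are ordered in the same way, so we may assume $\mu_{k1}\ge\ldots\ge\mu_{kq}$ for
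all $k$.

Let $c<c'$ be two different columns and $z\ge0$ their difference. At a critical point
$\log\mu_{kc}-\log\mu_{kc'}=\beta(Az)_k$. Hence $z>0$ and
\[
z_k=\mathrm{lm}(\mu_{kc},\mu_{kc'})\,\beta(Az)_k,
\]
where $\mathrm{lm}(a,b):=(a-b)/(\log a-\log b)$ is the logarithmic mean. Thus
$\beta\diag(\mathrm{lm}(\mu_{kc},\mu_{kc'}))A$ has Perron eigenvalue $1$. As $\mathrm{lm}$ is strictly
increasing in both arguments, there cannot be three different columns. The second claim follows from
$\mu_{kq}<\mathrm{lm}(\mu_{k1},\mu_{kq})$.

In the same way, $\beta\diag(\mu_{k1})A$ has Perron eigenvalue larger than $1$. So there is
$y\in\R^s$ with $\beta y^tAy>\sum_ky_k^2/\mu_{k1}$. If the first two columns were equal, the second
derivative of $G_\beta$ in the direction $(y,-y,0,\ldots,0)$ would be positive. This is impossible.
\end{proof}

\begin{lemma}\label{lem:first}
We have $0<\beta_0<q/\lambda_A$. At $\beta_0$ the matrix $Q$ is a non-degenerate maximizer, and it is
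not the only maximizer.
\end{lemma}

\begin{proof}
Since $\skal{Q,\mu-Q}_A=0$, the difference $G_\beta(\mu)-G_\beta(Q)$ is
$\frac\beta2\skal{\mu-Q,\mu-Q}_A$ minus the relative entropy of $\mu$ with respect to $Q$. Hence $Q$
is a maximizer if and only if $\beta\le\beta_0$, and $\beta_0>0$ by Pinsker's inequality.

We have $h(u)=qu-q(q-2)u^2/2+O(u^3)$. Take $\beta=q/\lambda_A$ and let $u$ be a small positive
multiple of the Perron vector of $A\Gamma$. Then the quadratic term in \eqref{eq:Gu} vanishes and the
cubic term is positive. So $\beta_0<q/\lambda_A$. At $Q$ we have $\|K\|=\beta\lambda_A/q$, so $Q$ is
non-degenerate. Therefore the maximizers for $\beta\downarrow\beta_0$ stay away from $Q$, and any
limit point is a further maximizer at $\beta_0$.
\end{proof}

Next we show that (ND) is a mild assumption. The first case below contains the usual Potts model and
the uniform block model of \cite{KLS20}.

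\begin{proposition}\label{prop:ND}
\begin{enumerate}
\item If all row sums of $A\Gamma$ are equal to $g$, then $\beta_0=\zeta_q/g$ and \textup{(ND)} holds.
The maximizers other than $Q$ have $u_k=u^*:=(q-2)/(q-1)$ for all $k$.
\item For any block sizes, \textup{(ND)} holds for Lebesgue almost every admissible $A$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) We have $u^t\Gamma A\Gamma u=g\sum_k\gamma_ku_k^2-\frac12\sum_{k,l}A_{kl}\gamma_k\gamma_l(u_k-u_l)^2$.
By the analysis of the Curie--Weiss--Potts model \cite{EW90}, $\int_0^uh\ge\zeta_qu^2/2$, with equality
only at $0$ and $u^*$. With \eqref{eq:Gu} this identifies $\beta_0$ and the maximizers. The largest
eigenvalue of $C(u^*)$ is $1/q$, so $\|K\|\le\beta_0\lambda_A/q<1$.

(2) Put $F_A(u):=u^t\Gamma A\Gamma u/(2\mathcal H(u))$. Then $F^*(A):=\sup_{u\ne0}F_A(u)=1/\beta_0$ is
a convex function of $A$. By Alexandrov's theorem, almost every $A$ satisfies
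\begin{equation}\label{eq:alex}
F^*(A+tA')+F^*(A-tA')-2F^*(A)=O(t^2)\quad\text{for every symmetric }A'.
\end{equation}
Suppose that for such an $A$ a maximizer $\mu(u)\ne Q$ at $\beta_0$ is degenerate. By Lemma
\ref{lem:one}, the eigenvalue $1$ of $K$ does not come from the eigenvalues $(1-u_k)/q$ of the $C_k$.
Hence there is $z\ne0$ with $\beta_0(A\Gamma z)_k=h'(u_k)z_k$ for all $k$. This is a null vector of the
Hessian of \eqref{eq:Gu}, so $F_A(u+az)=F^*(A)+O(|a|^3)$.

If $z$ is not a multiple of $u$, choose $A'$ with $u^t\Gamma A'\Gamma u=0$ and
$u^t\Gamma A'\Gamma z=1$. For every fixed $b>0$,
\[
F_{A\pm tA'}(u\pm btz)=F^*(A)+bt^2/\mathcal H(u)+O(|t|^3).
\]
As $b$ is arbitrary, this contradicts \eqref{eq:alex}.

If $z$ is a multiple of $u$, then \eqref{eq:crit} gives $u_kh'(u_k)=h(u_k)$ for all $k$. Now $h''$
changes sign once, from negative to positive, and $(vh'(v)-h(v))'=vh''(v)$. So $h(v)/v$ is strictly
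decreasing on $(0,u_k]$. It follows that
$\mathcal H(u)>\frac12\sum_k\gamma_ku_kh(u_k)=\frac{\beta_0}2u^t\Gamma A\Gamma u$, and $\mu(u)$ is not
a maximizer.
\end{proof}

\section{An expansion for the pressure}
In this section $V$ is any finite-dimensional Euclidean space and $\rho$ is any probability measure on
$V$ with finite support. For such a measure $\nu$ and $t\ge0$, let $\PP_{\nu,t}$ be the probability
measure on $V^\T$ proportional to
\[
e^{t|\T|U}\prod_{x\in\T}\nu(dX_x),\qquad\text{where}\quad
Y:=DX,\quad U:=\frac1{2|\T|}\sum_xX_x\cdot Y_x .
\]
Its pressure $\psi_\nu(t)$ is the limit of $|\T|^{-1}$ times the logarithm of the normalizing constant.
It is convex in $t$. By the exponential Chebyshev inequality, $U$ lies in any given neighborhood of
$[\psi_\nu'(t-),\psi_\nu'(t+)]$ with probability tending to $1$. With
$R:=|\T|^{-1}\sum_x|Y_x-\bar X|$ we have
\begin{equation}\label{eq:U}
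\big|2U-|\bar X|^2\big|\le CR .
\end{equation}
We are interested in $\PP_\beta:=\PP_{\rho,\beta}$, whose spins we call $\sigma_x$, and in
$p_d(\beta):=\psi_\rho(\beta)$.

Define $\Lambda$ and $\Phi_\beta$ by \eqref{eq:Phi}. Let $\beta_0>0$ be any point at which all
maximizers of $\Phi_{\beta_0}$ are non-degenerate. There are then finitely many of them, $m_j$,
$j\in J$, with matrices $K_j$. By the implicit function theorem they extend to holomorphic solutions
$m_j(\beta)$ of $m=\nabla\Lambda(\beta m)$ on a complex disc $\DD$ around $\beta_0$. We take $\DD$ so
small that
\begin{equation}\label{eq:lambda}
\|\beta\,\nabla^2\Lambda(\beta m_j(\beta))\|\le\lambda<1\qquad(\beta\in\DD,\ j\in J).
\end{equation}
Let $I\subset\DD$ be a compact real interval centered at $\beta_0$. By compactness we can take it so
small that for $\beta\in I$ every maximizer of $\Phi_\beta$ is one of the $m_j(\beta)$.

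Fix a small $\delta_1>0$. Constants may depend on it. We say that phase $j$ is \emph{present} at
$\beta\in I$ if
\[
\limsup_{L\to\infty}\PP_\beta\big(|\bar\sigma-m_j(\beta)|\le\delta_1,\ R\le\delta_1\big)>0 .
\]

\begin{thm}\label{thm:pressure}
There are holomorphic functions $p_{j,n}$ on $\DD$, real on $I$, with
\[
p_{j,0}(\beta)=\Phi_\beta(m_j(\beta)),\qquad p_{j,1}(\beta_0)=\tfrac14\tr K_j^2,\qquad
|p_{j,n}|\le(Cn)^n\quad(n\ge1),
\]
such that $P_j^M(\beta,\vep):=\sum_{n<M}p_{j,n}(\beta)\vep^n$ satisfies
\[
\Big|p_d(\beta)-\max_{j\in J}P_j^M\Big(\beta,\frac1{2d}\Big)\Big|\le\Big(\frac{CM}d\Big)^M
\]
for all $\beta\in I$, $M\ge1$ and $d\ge CM$. Moreover, at least one phase is present at $\beta$, and
the bound remains true if the maximum is replaced by the term of any phase that is present.
\end{thm}

We prepare the proof by fixing $j\in J$ and $\beta\in I$. Write $m=m_j(\beta)$. Let $\nu$ be the law
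of $\sigma-m$ under $e^{\beta m\cdot\sigma-\Lambda(\beta m)}\rho(d\sigma)$, and let $\Lambda_\nu$ be its
logarithmic moment generating function. The measure $\nu$ is centered, and $\PP_{\nu,\beta}$ is the
law of $\sigma-m$ under $\PP_\beta$. With $\psi:=\psi_\nu$,
\begin{equation}\label{eq:plefka}
p_d(\beta)=\Phi_\beta(m)+\psi(\beta),\qquad\psi(0)=0 .
\end{equation}
We study $\PP=\PP_{\nu,t}$ for $0\le t\le\beta$. All bounds will be uniform in $j,\beta,t$. By
\eqref{eq:lambda} there is $\delta>0$ with
\begin{equation}\label{eq:contr}
|\nabla\Lambda_\nu(ty)|\le\tfrac{1+\lambda}2|y|\quad\text{for }|y|\le\delta .
\end{equation}
Put $\eta:=\delta^2/8$.

For $d\ge3$ let $g(z):=\sum_{n\ge2}D^n(0,z)$ on $\Z^d$. We need the random walk estimates
\begin{equation}\label{eq:green}
g(0)\le\frac Cd,\qquad g(z)\le C\min\Big(\frac1{d^2},\frac d{|z|_\infty}\Big)\quad(z\ne0).
\end{equation}
The bounds $C/d$ and $C/d^2$ follow by counting walks of length $2$ and $3$ and from the standard
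estimate $\sum_{n\ge4}\sup_zD^n(0,z)\le C/d^2$. The last bound follows by projecting onto three
coordinates.

Gaussian domination \cite{FSS76} states that for $t>0$ and every $F:\T\to V$ with sum zero,
\[
\E\exp\Big(\sum_xF_x\cdot X_x\Big)\le\exp\Big(\frac1{2t}\sum_xF_x\cdot\big((1-D)^{-1}F\big)_x\Big).
\]
Hence, for finite $W\subset\Z^d$, unit vectors $e_x\in V$ and $z>0$,
\begin{equation}\label{eq:GD}
\limsup_{L\to\infty}\PP\Big(\sum_{x\in W}e_x\cdot(Y_x-\bar X)\ge z\Big)
\le\exp\Big(-\frac{tz^2}{2\sum_{x,y\in W}g(x-y)}\Big).
\end{equation}

\begin{lemma}\label{lem:mom}
For $k\ge1$ we have $\limsup_L\E|Y_0-\bar X|^k\le(Ck/d)^{k/2}$, and the same bound holds for $\E R^k$.
If $\psi'(t+)\le\eta$, then also $\limsup_L\E|Y_0|^k\le(Ck/d)^{k/2}$.
\end{lemma}

\begin{proof}
For $t$ bounded away from $0$, the first bound follows from \eqref{eq:GD} with $W=\{0\}$. For small
$t$, the Dobrushin matrix has row and column sums at most $Ct\le1/2$. In this case every function with
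oscillations $c_x$ is subgaussian with variance proxy $C\sum c_x^2$ \cite[Theorem 1]{Kul03}. The
coordinates of $Y_0-\bar X$ are centered and have $\sum c_x^2\le C/d$, so the bound holds again. The
bound for $R$ follows from Jensen's inequality.

Given the other spins, $X_x$ has law $\nu$ tilted by $tY_x$. So the variables
$\xi_x:=X_x-\nabla\Lambda_\nu(tY_x)$ are orthogonal at distinct non-neighboring sites, and
$\bar\xi\to0$ in probability. Moreover $|\bar X-\nabla\Lambda_\nu(t\bar X)|\le CR+|\bar\xi|$. If
$|\bar X|\le\delta$, then \eqref{eq:contr} gives $|\bar X|\le C(R+|\bar\xi|)$. If $|\bar X|>\delta$ and
$U\le2\eta$, then $R\ge c$ by \eqref{eq:U}, and the same inequality holds. Since $\PP(U>2\eta)\to0$,
the last claim follows.
\end{proof}

The next proposition is the core of the argument. Put $\kappa_1:=0$ and
$\kappa_r:=\nabla^r\Lambda(\beta m_j(\beta))$ for $r\ge2$. For real $\beta$ these are the cumulants of
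$\nu$.

\begin{proposition}\label{prop:diagram}
For every $M\ge1$ there is a function $e_M(\tau,\beta,\vep)$, continuous in $\tau\in[0,1]$ and
holomorphic in $\beta\in\DD$ and $|\vep|<c/M$, with the following properties. We write $t=\tau\beta$.
\begin{enumerate}
\item $|e_M|\le CM|\vep|$.
\item If $\beta\in I$, $d\ge CM$ and $\psi'(t+)\le\eta$, then
\[
\limsup_{L\to\infty}\Big|\E(X_0\cdot Y_0)-e_M\Big(\tau,\beta,\frac1{2d}\Big)\Big|
\le\Big(\frac{CM}d\Big)^M .
\]
\item The Taylor coefficient of $\vep^n$ in $e_M$ is the same for all $M>n$. It is real for real
$\beta$, and for $n=1$ it equals $t\tr\kappa_2^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Tensors are given the Euclidean norm. For real $h$ and complex $|u|\le c$, the ratio
$e^{\Lambda(h+u)-\Lambda(h)}$ is within $1/2$ of $1$. So Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
|\nabla^r\Lambda|\le C^rr!\qquad(r\ge1)
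\end{equation}
on a complex neighborhood of $V$. We may assume that it contains all $\beta m_j(\beta)$,
$\beta\in\DD$.

\emph{Step 1: A hierarchy of equations.} If $X$ has law $\nu$ tilted by $h$, then
$\E[Xe^{u\cdot X}]=\nabla\Lambda_\nu(h+u)\E e^{u\cdot X}$. Comparing coefficients gives the well-known
cumulant expansion (cf.\ \cite{Bar86})
\[
\E[XF(X)]=\sum_{i\ge0}\frac1{i!}\nabla^{i+1}\Lambda_\nu(h)\big[\E\nabla^iF(X)\big]
\]
for polynomials $F$. We write $Y_{x_1}=\sum_zD(x_1,z)X_z$ and apply this to the conditional law of
$X_z$. Since $Y_z$ does not depend on $X_z$, we get
\begin{equation}\label{eq:SD}
\E\bigotimes_{a=1}^kY_{x_a}=\sum_zD(x_1,z)\sum_{\mathcal L\subset\{2,\ldots,k\}}\
\prod_{a\in\mathcal L}D(x_a,z)\;
\E\Big[\nabla^{1+|\mathcal L|}\Lambda_\nu(tY_z)\otimes\bigotimes_{a\ge2,\,a\notin\mathcal L}Y_{x_a}\Big].
\end{equation}
Here the derivative of $\Lambda_\nu$ occupies the slots $\{1\}\cup\mathcal L$. With $i=|\mathcal L|$,
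its Taylor series has the terms $\frac{t^r}{r!}\kappa_{1+i+r}[Y_z^{\otimes r}]$, $r\ge0$. By
\eqref{eq:cauchy}, the coefficient of order $r$ has norm at most
\begin{equation}\label{eq:coef}
C_1^{1+i+r}\,i!
\end{equation}
for some constant $C_1$. The error made by keeping only the orders below $r$ is at most
\eqref{eq:coef} times $|Y_z|^r$.

A \emph{diagram} consists of a finite connected rooted multigraph $H$, a list $v_1,\ldots,v_k$ of
vertices of $H$ (the \emph{legs}, repetitions allowed), and a tensor $T$ with $k$ slots. Let $|H|$ be
the number of vertices and $\ell$ the number of edges outside a spanning tree. The \emph{value} of the
diagram is
\[
\sum_x\ \prod_{\{v,w\}\text{ edge}}D(x_v,x_w)\ \E\,T\big[Y_{x_{v_1}},\ldots,Y_{x_{v_k}}\big],
\]
where $x$ runs over the maps from the vertices to $\T$ that send the root to $0$. We bound the edges
outside a spanning tree by $1/(2d)$ and use H\"older's inequality. This shows that the value is at
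most
\begin{equation}\label{eq:value}
|T|\,(2d)^{-\ell}\,\E|Y_0|^k
\end{equation}
in modulus.

We \emph{expand} a diagram with $1\le k<2M$ legs by applying \eqref{eq:SD} and Taylor's formula. For
each pair $(\mathcal L,r)$ this produces a \emph{child}. It has one new vertex, which is joined to
$v_1$ and to the $v_a$, $a\in\mathcal L$. These $1+i$ legs are removed, and $r$ legs are placed at the
new vertex. So $\ell$ increases by $i$. We keep the children with fewer than $2M$ legs. The Taylor
errors, which we call \emph{remainders}, obey the same bounds as children with exactly $2M$ legs.

We start from the Taylor expansion of $\E(X_0\cdot Y_0)=\E[\nabla\Lambda_\nu(tY_0)\cdot Y_0]$, truncated
in the same way. In each generation we expand all diagrams that have legs. Diagrams without legs and
remainders are set aside. The tensors $T$ are polynomials in $t$ and the $\kappa_r$, so they are also
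defined for $\beta\in\DD$.

\emph{Step 2: Contraction.} For $\alpha\in(0,1)$ and $\vartheta>1$ give a diagram the weight
\[
|T|\ \alpha^k\ \Big(\frac{\alpha^3}{2M}\Big)^{\ell}\ \vartheta^{|H|}.
\]
Remainders are weighted as diagrams with $k=2M$, with the bound coming from \eqref{eq:coef} in place
of $|T|$. The child with $(i,r)=(0,0)$ vanishes. The child with $(i,r)=(0,1)$ applies $t\kappa_2$ to
one slot of $T$, which multiplies $|T|$ by at most $\lambda$. Since $\binom{k-1}i\,i!\le(2M)^i$, an
expansion multiplies the weight in total by at most
\[
\vartheta\Big(\lambda+\sum_{r\ge2}C_1^{1+r}\alpha^{r-1}
+\sum_{i\ge1}\sum_{r\ge0}C_1^{1+i+r}\alpha^{2i+r-1}\Big)=\vartheta\,(\lambda+O(\alpha)).
\]
We fix $\alpha$ and $\vartheta$, independently of $M$, so that this factor is less than $1$ and the
initial weight is bounded. Then the weights of the generations decay geometrically, and their sum is
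at most $C$.

Under the assumptions of (2), Lemma \ref{lem:mom} and \eqref{eq:value} show the following as
$L\to\infty$. The value of a diagram is bounded by its weight, and a remainder is bounded by its
weight times $(CM/d)^M$. We let first $L$ and then the number of generations tend to infinity, and
obtain
\begin{equation}\label{eq:vac}
\limsup_{L\to\infty}\Big|\E(X_0\cdot Y_0)-\sum_{(H,T)}T\,\pi_H\Big|\le\Big(\frac{CM}d\Big)^M,
\qquad
\sum_{(H,T)}|T|\Big(\frac{\alpha^3}{2M}\Big)^{\ell}\vartheta^{|H|}\le C .
\end{equation}
The sums run over the diagrams without legs that were produced. They all have $\ell\ge1$. The number
$\pi_H$ is $\sum_x\prod D(x_v,x_w)$, computed on $\Z^d$. The second sum converges uniformly for
$\tau\in[0,1]$ and $\beta\in\DD$.

\emph{Step 3: Dependence on the dimension.} Contracting a bridge of $H$ changes neither $\pi_H$ nor
$\ell$. Contract all bridges, and let $v<|H|$ be the number of edges in a spanning tree of the
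resulting graph. Then $\pi_H=\mathcal N(d)/(2d)^{v+\ell}$, where $\mathcal N(d)\le(2d)^v$ counts its
rooted homomorphisms into $\Z^d$. Sorting them by the set of coordinate axes they use, we find
\[
\mathcal N(d)=\sum_{i\le v}a_i\binom di,\qquad a_i\ge0 .
\]
Thus $\pi_H$ is a polynomial in $\vep=1/(2d)$. For complex $d$ and $i\le v$ we have
$|\binom di|\le\binom{d'}i$ with $d':=\lceil|d|\rceil+2v$. Hence $|\mathcal N(d)|\le(2d')^v$, and
\begin{equation}\label{eq:small}
|\pi_H(\vep)|\le|\vep|^\ell\big(1+(4v+2)|\vep|\big)^v\le|\vep|^\ell\vartheta^v
\qquad\text{if }v\le3M,\ |\vep|\le c/M .
\end{equation}
Define $e_M:=\sum T\,\pi_H(\vep)$, summed over the diagrams in \eqref{eq:vac} with $v\le3M$. By
\eqref{eq:vac} and \eqref{eq:small} the series converges uniformly, and (1) holds.

For (2) it remains to bound the diagrams with $v>3M$, for integer $d\ge CM$. If $\ell\ge M$, then
$\pi_H\le(2d)^{-\ell}\le(\alpha^3/2M)^\ell(CM/d)^M$. Now let $\ell<M$. The number $(2d)^\ell\pi_H$ is
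the probability that independent uniform steps along the $v$ tree edges define a homomorphism. Every
edge lies on a cycle, so every axis that is used is used by at least two edges. Therefore at most
$(v+\ell)/2$ axes occur. So at least $(v-\ell)/2>M$ of the tree edges, taken in a fixed order, repeat
an earlier axis. This gives
\begin{equation}\label{eq:large}
(2d)^\ell\pi_H\le\binom vM\Big(\frac vd\Big)^M\le\frac{v^{2M}}{M!\,d^M}
\le\frac{(2M)!\,\vartheta^v}{M!\,(\log\vartheta)^{2M}d^M}\le\vartheta^v\Big(\frac{CM}d\Big)^M .
\end{equation}
Together with \eqref{eq:vac}, this proves (2).

Finally, passing to a child changes $2\ell+k$ by $i+r-1\ge0$. So all ancestors of a diagram without
legs and with $\ell<M$ have fewer than $2M$ legs. Increasing $M$ therefore only adds to $e_M$ diagrams
with $\ell\ge M$ or $v>3M$. By the bounds just proved, their polynomials $\pi_H$ are $O(\vep^M)$. This
gives the first claim in (3). Only $\ell=1$ contributes to the coefficient of $\vep$. These diagrams
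are cycles of length $n+1\ge2$, with $T=t^n\tr\kappa_2^{n+1}$ and $\pi_H=D^{n+1}(0,0)$. The latter is
$\vep$ for $n=1$ and $O(\vep^2)$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pressure}]
For $n\ge1$ let $p_{j,n}(\beta)$ be the coefficient of $\vep^n$ in
\[
E_M(\beta,\vep):=\frac\beta2\int_0^1e_M(\tau,\beta,\vep)\,d\tau,\qquad M>n .
\]
Since $|E_M|\le C$ for $|\vep|<c/M$, Cauchy's estimate gives $|p_{j,n}|\le(Cn)^n$. It also shows that
$p_{j,0}+E_M$ differs from $P_j^M$ by at most $(CM/d)^M$ at $\vep=1/(2d)$, $d\ge CM$.

Where $\psi$ is differentiable, $2\psi'(t)=\lim_L\E(X_0\cdot Y_0)$. If $\psi'(t)\le\eta$, Proposition
\ref{prop:diagram} gives $|2\psi'(t)-e_M|\le(CM/d)^M$. If $\psi'(t)>\eta$, then $2\psi'(t)>e_M$, because
$|e_M|\le\eta$ for $d\ge CM$. Integrating and using \eqref{eq:plefka}, we obtain
\[
p_d(\beta)\ge P_j^M\Big(\beta,\frac1{2d}\Big)-\Big(\frac{CM}d\Big)^M\qquad\text{for every }j\in J.
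\]

Now let phase $j$ be present. If $\delta_1$ is small enough, \eqref{eq:U} shows that
$\PP_{\nu,\beta}(U\le\eta/2)$ does not tend to $0$. Hence $\psi'(\beta-)\le\eta$, and by convexity
$\psi'(t+)\le\eta$ for \emph{all} $t<\beta$. So only the first case above occurs, and we get the
matching upper bound.

It remains to see that some phase is present. Let $F$ be the set of points at distance at least
$\delta_1$ from all $m_j(\beta)$. By compactness, $\sup_F\Phi_\beta\le\max\Phi_\beta-c$ uniformly in
$\beta\in I$. The change of variables behind \eqref{eq:plefka} and Jensen's inequality show that the
partition function is at least $\exp(|\T|\max\Phi_\beta)$. We also have
$\frac\beta2|m|^2-\Lambda^*(m)\le\Phi_\beta(m)$. So \eqref{eq:U}, Cram\'er's theorem and Varadhan's
lemma give, for any $\delta_2>0$,
\[
\limsup_{L\to\infty}\frac1{|\T|}\log\PP_\beta(\bar\sigma\in F,\ R\le\delta_2)\le C\delta_2-c .
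\]
Fix $\delta_2\le\delta_1$ such that the right hand side is negative. By Lemma \ref{lem:mom},
$\liminf_L\PP_\beta(R\le\delta_2)\ge1/2$ for large $d$. Hence some phase is present.
\end{proof}

We now turn to transition points. Suppose that $J$ is the union of two non-empty sets $J_-$ and $J_+$
with $|m_i|<|m_j|$ for all $i\in J_-$, $j\in J_+$.

\begin{proposition}\label{prop:point}
Let $\hat\beta(d)$ be numbers with the following property for all large $d$. For almost every
$\beta\in I$, a phase in $J_-$ is present if $\beta<\hat\beta(d)$, and a phase in $J_+$ is present if
$\beta>\hat\beta(d)$. Then there are real numbers $b_n$, with $|b_n|\le(Cn)^n$ for $n\ge1$, such that
\begin{equation}\label{eq:expansion}
\Big|\hat\beta(d)-\sum_{n<M}\frac{b_n}{(2d)^n}\Big|\le\Big(\frac{CM}d\Big)^M
\qquad(M\ge1,\ d\ge CM).
\end{equation}
Moreover,
\begin{equation}\label{eq:b1}
b_0=\beta_0,\qquad
b_1=\min_{j\in J_+}\max_{i\in J_-}\frac{\tr K_i^2-\tr K_j^2}{2(|m_j|^2-|m_i|^2)} .
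\end{equation}
\end{proposition}

\begin{proof}
For $i\in J_-$ and $j\in J_+$ put $F_{ij}:=P_j^M-P_i^M$. Since $p_{j,0}'(\beta_0)=|m_j|^2/2$, we have
$F_{ij}(\beta_0,0)=0$ and $\partial_\beta F_{ij}(\beta_0,0)>0$. For $|\vep|\le c/M$ with $c$ small, the
difference $F_{ij}(\cdot,\vep)-F_{ij}(\cdot,0)$ is as small as we like on $\DD$, uniformly in $M$. By
Rouch\'e's theorem, $F_{ij}(\cdot,\vep)$ has a unique zero $\beta_{ij}^M(\vep)$ in a fixed small disc
around $\beta_0$, and this zero is holomorphic in $\vep$. After shrinking $I$, we also have
$\partial_\beta F_{ij}\ge c$ on $I$ for real $\vep$.

The Taylor coefficients $b_{ij,n}$ of $\beta_{ij}^M$ with $n<M$ do not depend on $M$, and $b_{ij,1}$ is
the fraction in \eqref{eq:b1}. By Cauchy's estimate, $|b_{ij,n}|\le(Cn)^n$, and $\beta_{ij}^M(\vep)$
differs from $\sum_{n<M}b_{ij,n}\vep^n$ by at most $(CM/d)^M$ at $\vep=1/(2d)$, $d\ge CM$.

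The function $\max_{J_+}P_j^M-\max_{J_-}P_i^M$ has slope at least $c$ on $I$ and vanishes at
$\min_j\max_i\beta_{ij}^M$. By Theorem \ref{thm:pressure}, it is at most $2(CM/d)^M$ to the left of
$\hat\beta(d)$ and at least $-2(CM/d)^M$ to the right. Hence
\[
\Big|\hat\beta(d)-\min_j\max_i\sum_{n<M}b_{ij,n}\vep^n\Big|\le\Big(\frac{CM}d\Big)^M .
\]
For fixed $n_0$ we have $\sum_{n_0<n<M}(Cn)^n\vep^{n-n_0}=O(\vep)$, uniformly in $M\le cd$. So for large
$d$ the finitely many truncated series are ordered as their coefficient sequences are ordered
lexicographically. Let $(b_n)$ be the lexicographic min-max of the sequences $(b_{ij,n})_n$.
\end{proof}

\begin{cor}\label{cor:general}
Let $\rho$ have finite support and let all maximizers of $\Phi_{\beta_0}$ be non-degenerate. If their
norms take exactly two values, then for large $d$ the derivative $p_d'$ has a jump of size at least $c$
at a point $\hat\beta(d)$ that satisfies \eqref{eq:expansion} and \eqref{eq:b1}.
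\end{cor}

\begin{proof}
If $p_d$ is differentiable at $\beta$ and phase $j$ is present, then $2p_d'(\beta)$ is within
$O(\delta_1)$ of $|m_j(\beta)|^2$, by \eqref{eq:U}. For small $\delta_1$ and $I$, the non-decreasing
function $p_d'$ thus takes its values on $I$ in two intervals at positive distance. Let $\hat\beta(d)$
be the point where it passes from one to the other, or the appropriate end point of $I$ if it does
not. Proposition \ref{prop:point} applies. In particular, $\hat\beta(d)$ is an interior point for large
$d$.
\end{proof}

The existence of this jump is due to \cite{BC03}. What is new is its location.

\section{The critical temperature}
We return to the model of Section 2. Our main result is the following.

\begin{thm}\label{thm:main}
Let $q\ge3$, let $A$ be admissible and assume \textup{(ND)}. There are real numbers $b_n$ and a constant
$C$, depending only on $q$, $A$ and the numbers $|S_k|$, such that
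\[
\Big|\beta_c(d)-\sum_{n<M}\frac{b_n}{(2d)^n}\Big|\le\Big(\frac{CM}d\Big)^M
\qquad\text{for all }M\ge1,\ d\ge2 .
\]
We have $b_0=\beta_0$ and
\begin{equation}\label{eq:b1potts}
b_1=\min_\mu\ \frac{\beta_0^2}{2N\skal{\mu-Q,\mu-Q}_A}
\sum_{k,l}A_{kl}^2\gamma_k\gamma_l\Big(\frac{q-1}{q^2}-\tr(C_kC_l)\Big),
\end{equation}
where $\mu$ runs over the maximizers of $G_{\beta_0}$ other than $Q$. For large $d$ the spontaneous
magnetization jumps at $\beta_c(d)$ from $0$ to at least $1/C$.
\end{thm}

Choosing $M=\lfloor d/(eC)\rfloor$ makes the error exponentially small in $d$. For the usual Potts
model (ND) holds by Proposition \ref{prop:ND}. In this case the sum in \eqref{eq:b1potts} is
$(q-2)^2/(q(q-1)^2)$ and $\skal{\mu-Q,\mu-Q}_A=(q-2)^2/(q(q-1))$. This gives the value
$b_1=\zeta_q^2/(2(q-1))$ announced in the introduction.

Corollary \ref{cor:general} does not yet locate $\beta_c$, because a small spontaneous magnetization
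might appear before the energy jumps. The next proposition excludes this. Put $m_0:=\sqrt{NA}\,Q$, so
that $m_0=\E_\beta\bar\sigma$.

\begin{proposition}\label{prop:gap}
Let $I$ be a compact subset of $(0,q/\lambda_A)$. There is $\delta_0>0$ such that for all large $d$ and
all $\beta\in I$ with $\beta>\beta_c(d)$, the event $\mathcal E:=\{|\bar\sigma-m_0|\le\delta_0\}$
satisfies $\lim_L\PP_\beta(\mathcal E)=0$.
\end{proposition}

\begin{proof}
Call a site $x$ \emph{bad} if $|(D\sigma)_x-\bar\sigma|>\delta_0$. Let $w$ be the Perron vector of
$A\Gamma$, and give a spin in block $k$ the weight $w_k$. Consider a spin of color $c$ in block $k$ at
site $x$. Given $\omega$, the expected total weight of the spins joined to it by open edges is at most
\[
\frac\beta N\sum_lA_{kl}\big((DB)_x\big)_{lc}\,w_l .
\]
If $(DB)_x=NQ$, this equals $\beta\lambda_Aw_k/q$. So we can fix $\delta_0>0$ and $\varkappa<1<C_2$ such
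that on $\mathcal E$ it is at most $\varkappa w_k$ if $x$ is not bad, and at most $C_2w_k$ in any case.

We now use an embedding of a binary tree, as in \cite{Rat15}. Distances refer to the maximum norm on
the sites. Put $n:=\lceil d^{3/2}\rceil$ and $r_i:=8^id^4$. Suppose that a spin $v$ is connected by an
open path to distance $r_i$, $i\ge1$. Then $v$ and the first spin of the path at distance $r_i/2$ from
$v$ are both connected to distance $r_{i-1}$ from themselves. Starting with $i=m$ and iterating, we
obtain $2^m$ spins, each of which starts an open self-avoiding path of $n$ steps. For given $v$, the
number of possible choices of these spins is at most
\[
\prod_{i=1}^m\big(N(r_i+1)^d\big)^{2^{m-i}}\le\exp(C2^md\log d).
\]
All paths that descend from a spin at level $i-1$ stay within distance $r_{i-1}$ of it. So the two
groups of paths created at level $i$ have distance at least $r_i/4$. In particular, the paths visit
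disjoint sets of sites. By \eqref{eq:green}, every set $W$ of sites on such paths and every $x\in W$
satisfy
\begin{equation}\label{eq:cap}
\sum_{y\in W}g(x-y)\le\frac Cd+\frac{Cn}{d^2}+\sum_{i\ge1}2^in\,\frac{Cd}{r_i}\le\frac C{\sqrt d}.
\end{equation}

Fix the $2^m$ starting spins and put $n':=2^mn$. A step is bad if it starts at a bad site. Let $a>0$ be
small.

First consider families of paths with at most $an'$ bad steps. Fix $\omega\in\mathcal E$. If every bad
step is discounted by the factor $\varkappa/C_2$, the expected discounted number of open self-avoiding
paths of $n$ steps from a given spin is at most $C\varkappa^n$. Hence the expected number of open
families of this kind is at most
\[
(C_2/\varkappa)^{an'}(C\varkappa^n)^{2^m}\le e^{-cn'}
\]
for a suitable fixed $a$ and large $d$.

A family with more than $an'$ bad steps visits a set $W$ of at least $an'/N$ bad sites. For each
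$x\in W$ there is a signed coordinate vector $e_x$ with
$e_x\cdot((D\sigma)_x-\bar\sigma)>\delta_0/\sqrt{sq}$. There are at most $(Cd)^{n'}$ choices of the
paths, of $W$ and of the $e_x$. By \eqref{eq:GD} and \eqref{eq:cap}, each choice has probability at most
$e^{-cn'\sqrt d}$ in the limit $L\to\infty$.

Altogether, for large $d$ and all $m$,
\begin{multline*}
\limsup_{L\to\infty}\PP_\beta(\mathcal E,\ v\text{ is connected to distance }r_m)\\
\le e^{C2^md\log d}\big(e^{-cn'}+(Cd)^{n'}e^{-cn'\sqrt d}\big)\le e^{-2^m}.
\end{multline*}
Let $\Delta$ be a finite set of spins and $\phi^0$ the free random-cluster measure on the infinite
graph. Comparison with free boundary conditions gives
\[
\limsup_{L\to\infty}\PP_\beta(\mathcal E)
\le\phi^0(\Delta\text{ meets no infinite cluster})+|\Delta|e^{-2^m}.
\]
Let $m\to\infty$, and then let $\Delta$ increase to the set of all spins. For $\beta>\beta_c(d)$ the
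right hand side tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We apply Section 4 with $J_-=\{0\}$ and with $J_+$ the set of the other maximizers. By Lemma
\ref{lem:first}, $J_+$ is not empty and we may take $I\subset(0,q/\lambda_A)$. For $j\in J_+$, with
matrix $\mu$, we have $|m_j|^2-|m_0|^2=N\skal{\mu-Q,\mu-Q}_A>0$. Note that $m_0(\beta)=m_0$. Choose
$\delta_1\le\delta_0$ smaller than half the distance from $m_0$ to the other $m_j(\beta)$.

Let $\beta\in I$ and let $d$ be large. If $\beta<\beta_c(d)$, then $\bar\sigma\to m_0$ in probability by
\eqref{eq:theta}, so no phase in $J_+$ is present. If $\beta>\beta_c(d)$, then phase $0$ is not present,
by Proposition \ref{prop:gap}. Since some phase is always present, Proposition \ref{prop:point} applies
to $\hat\beta=\beta_c$. This proves the bound for $d\ge CM$. In particular $\beta_c(d)$ is bounded in
$d$. Together with $|b_n|\le(Cn)^n$, this gives the bound for $d<CM$ after enlarging $C$.

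By \eqref{eq:K}, $\tr K^2=\beta_0^2\sum_{k,l}A_{kl}^2\gamma_k\gamma_l\tr(C_kC_l)$, and at $Q$ we have
$\tr(C_kC_l)=(q-1)/q^2$. So \eqref{eq:b1} becomes \eqref{eq:b1potts}. Finally, Proposition
\ref{prop:gap} and \eqref{eq:theta} give $\theta(\beta)\ge c\delta_0^2$ for $\beta>\beta_c(d)$.
\end{proof}

If $b_1\ne0$, its sign tells us whether, in high dimensions, the lattice model orders later or earlier
than the block spin model.

\begin{thm}\label{thm:sign}
\begin{enumerate}
\item If $q\in\{3,4\}$ and \textup{(ND)} holds, or if $q\ge3$ and the row sums of $A\Gamma$ are equal,
then $b_1>0$. Hence $\beta_c(d)>\beta_0$ for all large $d$.
\item For every $q\ge5$ there are block sizes and an admissible $A$ such that \textup{(ND)} holds and
$b_1<0$. Hence $\beta_c(d)<\beta_0$ for all large $d$.
\end{enumerate}
\end{thm}

\begin{proof}
From the eigenvalues of $C(u)$ we compute
\begin{equation}\label{eq:chi}
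\chi(u):=\frac{q-1}{q^2}-\tr C(u)^2=\frac{q-1}{q^2}\,u^2\big(4-q+2(q-2)u-(q-1)u^2\big).
\end{equation}
For $q\in\{3,4\}$ this is positive on $(0,1)$, and $\chi(u^*)>0$ for all $q\ge3$. Now (1) follows from
Lemma \ref{lem:one}, Proposition \ref{prop:ND} and the Cauchy--Schwarz inequality for $\tr(C_kC_l)$.

For (2) we take one large block and $r$ blocks of a single spin. So $s=r+1$, $|S_1|=N-r$ and $|S_k|=1$
for $k\ge2$. Let
\[
A_{11}=1,\qquad A_{kk}=N/\zeta_q\quad(k\ge2),\qquad A_{kl}=a\quad(k\ne l).
\]
We fix $a>0$ and $r$ and let $N\to\infty$. Then $A$ is eventually admissible. The matrix $A\Gamma$
converges to a lower triangular matrix with diagonal $(1,1/\zeta_q,\ldots,1/\zeta_q)$ and first column
$(1,a,\ldots,a)$, all other entries being zero. In particular $\lambda_A\to1$. The function $G_\beta$
converges uniformly to the Curie--Weiss--Potts functional of the first row. Hence
$\limsup\beta_0\le\zeta_q<q$.

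Let $\mu(u)\ne Q$ be maximizers at $\beta_0$, and pass to a subsequence along which $\beta_0$ and $u$
converge. In the limit, either $u_1=0$, or $u_1=u^*$ and $\beta_0=\zeta_q$. By \eqref{eq:crit}, the other
limits solve
\[
u_k=f\big(\beta_0au_1+\beta_0u_k/\zeta_q\big).
\]
This equation has a unique solution, since $f'\le1/2$. So in the first case $u\to0$. But
$f(x)=(1/q+o(1))x$ as $x\to0$, and then \eqref{eq:crit} forces $\beta_0\lambda_A/q\to1$, which is false.
Therefore $\beta_0\to\zeta_q$, $u_1\to u^*$ and $u_k\to u(a)$ for $k\ge2$, where $u(a)>0$ solves
$u=f(\zeta_qau^*+u)$.

The matrix $K$ has the same spectrum as $\beta_0A\Gamma\diag(C_k)$. The limit of the latter is block
triangular, with diagonal blocks $\zeta_qC(u^*)$ and $C(u(a))$. Their norms are $\zeta_q/q$ and at most
$1/2$. So (ND) holds for large $N$. The sum in \eqref{eq:b1potts} converges to
\[
\chi(u^*)+r\,\zeta_q^{-2}\,\chi(u(a)).
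\]
We have $u(a)\to0$ as $a\to0$. For $q\ge5$, \eqref{eq:chi} thus shows that $\chi(u(a))<0$ for small $a$.
Choosing then $r$ and finally $N$ large, we obtain $b_1<0$.
\end{proof}

\begin{rem}
The proof of Proposition \ref{prop:diagram} is also a procedure for computing the $b_n$. We do not know
whether the series $\sum b_n\vep^n$ has a positive radius of convergence. Degenerate maximizers, and
hence the Ising case $q=2$, are not covered, because the contraction in Step 2 needs $\lambda<1$.
\end{rem}

\end{document}
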